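\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand\Min{\ensuremath{\mathsf{Min}}}
\newcommand\Max{\ensuremath{\mathsf{Max}}}
\newcommand\Val{\mathsf{Val}}
\newcommand\Price{\mathsf{Price}}
\newcommand\Loss{\mathsf{Loss}}
\newcommand\wt{\mathsf{wt}}
\newcommand\G{\mathcal G}
\newcommand\Ex{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\dist{\mathrm{dist}}

\title{The Exact Worst-Case Cost of Discrete Time\\ in Simple Priced Timed Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple priced timed game is played on a weighted automaton for at most one
time unit, with one clock that is never tested or reset. Its optimal strategies
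may have to act at very precise instants. We determine how much a player can
lose when its delays must end on a finite grid. If the rates lie in an interval
of length $R$, the uniform grid with $N$ steps costs at most
$R\,N^Ne^{-N}/N!\sim R/\sqrt{2\pi N}$, whatever the size of the game and the
signs of its weights. We construct acyclic games showing that this bound cannot
be lowered for any $N$, even if the $N$ steps are tailored to the game. With
$k\geq 2$ distinct rates, the loss is also at most $(k-2)R/(4N)$, which is
asymptotically tight for fixed $k$. These bounds fail when negative weights are
combined with resets. We give a one-clock game with $2n+11$ locations and
weights of absolute value at most $2^{n+3}$ in which every $1/2$-optimal
strategy of the minimiser uses a positive delay below $3^{1-2^n}$ and needs at
least $3^{2^n-1}$ memory states.
\end{abstract}

\section{Introduction}

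A controller for a real-time system is often computed in a model where time is
dense, and then run on a device whose timers have a finite resolution. When the
controller optimises a cost, one would like to know how much is lost in this
last step. We study the question for priced timed games (PTGs). Two players,
\Min\ and \Max, move in a timed automaton. Each transition has a weight, and
each location has a rate that is paid per unit of time spent there. \Min\ wants
to reach a final location at the least possible price, and \Max\ has the
opposite goal. Algorithms for one-clock PTGs rest on the subclass of
\emph{simple} games (SPTGs), whose clock runs from $0$ to at most $1$ and is
neither tested nor reset.

As an example, let \Min\ wait for a time $t\in[0,1]$ in a location of rate $1$,
after which \Max\ chooses between the final costs $1$ and $2(1-t)$. The price is
$\max(1+t,2-t)$, so the optimal delay is $1/2$. If $t$ must be a multiple of
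$1/N$, with $N$ odd, then \Min\ loses $1/(2N)$. One rounded delay thus costs
$O(1/N)$. A play of a larger game may contain $N$ such delays or many more,
however, and adding up the errors gives no bound that tends to $0$ uniformly
over all games. We will see that the errors do accumulate, but that a careful
player can make them accumulate only like the fluctuations of a Poisson process.

\subsection*{Related work.}
One-clock PTGs with non-negative weights were solved in~\cite{BLMR06}, and then
in exponential time in~\cite{Rut11,HIM13}. Our starting point is the work of
Brihaye, Geeraerts, Haddad, Lefaucheux and Monmege~\cite{BGHLM22} on SPTGs with
arbitrary weights. They describe optimal strategies by finitely many cutpoints,
and state a pseudo-polynomial bound on the number of these points, which we do
not use. A remark in their Section~5.4 singles out the \emph{granularity} of the
cutpoints as the obstacle to a polynomial-space algorithm, since these rationals
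might need exponentially many bits. They also observe that, with negative
weights, the number of resets needed to play $\varepsilon$-optimally can depend
on $\varepsilon$. The full one-clock class was later shown
decidable~\cite{MPR25}.

The closest lower bound is due to Fearnley, Ibsen-Jensen and
Savani~\cite{FIS20}. Besides proving PSPACE-hardness, they build SPTGs with
rates $0$ and $1$ in which $\varepsilon$-optimal positional strategies need
$\Omega(1/\varepsilon)$ cutpoints~\cite[Lemma~1]{FIS20}. As for upper bounds,
the corner-point abstraction~\cite{BBL08} reduces one-player problems to integer
delays. It extends to one-clock games with two rates taken from $\{-d,0,d\}$,
and fails with three rates, on examples like the one above~\cite{BGKMMT14}.
Regions of granularity $1/N$ are used in~\cite{BJM15,BMR18} to approximate
almost-divergent games, and value iteration is used in~\cite{VO26} to
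approximate time-bounded games. These three works allow several clocks, and
their bounds depend on the size of the game. To our knowledge, the worst-case
effect of a grid on SPTGs had not been determined, even up to a constant factor.

Several of our ideas have precedents elsewhere. Errors of order $\sqrt h$ for a
step $h$ are classical for Hamilton--Jacobi equations~\cite{CL84}, and appear in
the optimal switching of diffusions~\cite{GKP11}. Following an imaginary play is
the control with a guide of~\cite{KS88}, and is also how continuity of the value
is proved in~\cite{BGHLM22}. Our lower bound is in the spirit of Cover's
analysis of sequential prediction~\cite{Cov65}, and its case $N=1$ resembles the
ski-rental problem~\cite{KMMO94}. The constant $N^Ne^{-N}/N!$ also governs the
correlation gap of uniform matroids~\cite{Yan11}.

\subsection*{Contributions.}
Our main result gives, for every finite grid, the \emph{exact} worst-case loss
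over all SPTGs, relative to the difference $R$ between the largest and smallest
rates. Among grids with $N$ steps the uniform one is best, with a loss of
$R\,N^Ne^{-N}/N!$. For instance, restricting a player to the instants $0$ and
$1$ costs $R/e$ in the worst case. As $R/\varepsilon$ grows,
$(1+o(1))R^2/(2\pi\varepsilon^2)$ steps are sufficient for precision
$\varepsilon$ in every SPTG, and necessary in some. The lower bound uses acyclic
games with non-negative weights, and holds even when the grid is chosen after
the game. We also determine how the loss depends on the number of rates, and
deduce that values of SPTGs can be approximated in polynomial space.

We then give two limits to such rounding. First, it cannot be carried out within
the finite positional and switching strategies of~\cite{BGHLM22}. Second, with
negative weights and resets, the precision and memory that \Min\ needs can be
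doubly exponential in the number of locations, when weights are written in
binary. The latter construction contains an SPTG whose cutpoints do have
exponentially many bits.

\section{Priced timed games and grids}

\subsection{Notations and definitions}
We use the model of~\cite{BGHLM22}, with all guards equal to $[0,1]$. We write
$x^+=\max(x,0)$.

\begin{defi}
A \emph{guard-free PTG} $\G$ has a finite set $L$ of locations, each of which
belongs to \Min, belongs to \Max, or is final. Some non-final locations are
\emph{urgent}. A non-final location $\ell$ has a rate $\wt(\ell)\in\mathbb Z$
and finitely many outgoing transitions. Each transition has an integer weight
and may reset the clock. A final location $\ell$ has an affine final cost
$\varphi_\ell$ with rational coefficients. The game is an \emph{SPTG} if no
transition resets the clock.
\end{defi}

In a configuration $(\ell,\nu)\in L\times[0,1]$, the owner of $\ell$ chooses a
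transition and a delay $t\in[0,1-\nu]$, with $t=0$ if $\ell$ is urgent. This
move costs $t\,\wt(\ell)$ plus the weight of the transition. The clock becomes
$\nu+t$, or $0$ in case of a reset. The price of a play ending in a final
configuration $(\ell,\nu)$ is the sum of its costs plus $\varphi_\ell(\nu)$. All
other maximal plays have price $+\infty$.

For a strategy $\sigma$ of \Min\ (respectively, \Max), $\Price(c,\sigma)$ is the
supremum (respectively, infimum) of the prices of the maximal plays from $c$
that conform to $\sigma$. These games are
determined~\cite[Theorem~2.2]{BGHLM22}: the best prices that the two players can
guarantee coincide, and we denote this value by $\Val(c)$. When it is finite, we
say that $\sigma$ \emph{loses} $|\Price(c,\sigma)-\Val(c)|$ from $c$. The
strategy is $\varepsilon$-optimal if it loses at most $\varepsilon$.

We give a rate to each final location by writing
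$\varphi_\ell(\nu)=\varphi_\ell(1)+\wt(\ell)(1-\nu)$. The \emph{rates of $\G$}
are those of its non-urgent locations, final ones included. Their \emph{spread}
$R=R(\G)$ is the largest minus the smallest, and the smallest is denoted by
$r_{\min}$. We write $\wt(\ell)=r_{\min}+R\,s(\ell)$ with $s(\ell)\in[0,1]$, and
call $s(\ell)$ the \emph{normalised rate}. We set $s(\ell)=0$ if $\ell$ is
urgent or $R=0$.

Consider a play of an SPTG that starts with clock value $\nu_0$, spends delays
$t_i$ in locations $\ell_i$, and ends in a final configuration $(\ell,\nu)$.
Since $\sum_it_i+(1-\nu)=1-\nu_0$, its price is
\begin{equation}\label{eq:price}
  \kappa+R\Big(\sum_i s(\ell_i)\,t_i+s(\ell)(1-\nu)\Big),
\end{equation}
where $\kappa$ depends only on the initial configuration and the sequence of
transitions.

The \emph{dual} of a game is obtained by exchanging the players and negating all
rates, weights and final costs. This preserves the spread and the number of
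rates, and negates the price of every play that reaches a final location.

\subsection{Playing on a grid}

\begin{defi}
A \emph{grid of size $N$} is a set
$\Gamma=\{0=\gamma_0<\gamma_1<\dots<\gamma_N=1\}$, with \emph{steps}
$h_i=\gamma_i-\gamma_{i-1}$. The uniform grid $\Gamma_N$ has all steps equal to
$1/N$. A \emph{$\Gamma$-strategy} is a strategy all of whose positive delays end
at a clock value in $\Gamma$.
\end{defi}

A $\Gamma$-strategy may use memory and read the clock exactly, and its opponent
is unrestricted. For a player $P$ and a configuration of finite value, take the
infimum of what the $\Gamma$-strategies of $P$ lose from it. We let
$\Loss_P(\G,\Gamma)$ be the supremum of this quantity over all such
configurations.

If both players are restricted to $\Gamma$-strategies and the clock starts in
$\Gamma$, we obtain a finite game, whose value we denote by $\Val^\Gamma$.
Restricting the opponent can only help a player. Hence, wherever $\Val$ is
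finite and $\Val^\Gamma$ is defined,
\begin{equation}\label{eq:digit}
  \Val-\Loss_{\Max}(\G,\Gamma)\leq\Val^\Gamma\leq\Val+\Loss_{\Min}(\G,\Gamma).
\end{equation}

Let $\xi_1,\xi_2,\dots$ be independent exponential random variables of mean $1$,
and define
\[
  E(\Gamma)=\Ex\Big(\sum_{i=1}^Nh_i\xi_i-1\Big)^+,\qquad
  E_N=\frac{N^Ne^{-N}}{N!}.
\]

\begin{lem}\label{lem:EN}
Every grid $\Gamma$ of size $N$ satisfies $E(\Gamma)\geq E(\Gamma_N)=E_N$.
Moreover, $E_N\leq1/\sqrt{2\pi N}$, and the two sides are equivalent as
$N\to\infty$.
\end{lem}
\begin{proof}
The function $(h_1,\dots,h_N)\mapsto\Ex(\sum_ih_i\xi_i-1)^+$ is convex and
symmetric, so its minimum on the simplex is reached at the centre. The sum
$\xi_1+\dots+\xi_N$ has density $x^{N-1}e^{-x}/(N-1)!$, and $(x-N)x^{N-1}e^{-x}$
is the derivative of $-x^Ne^{-x}$. Thus
\[
  E(\Gamma_N)=\frac1{N!}\int_N^\infty(x-N)x^{N-1}e^{-x}\,dx=E_N.
\]
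The last claim is Stirling's formula.
\end{proof}

We can now state our two results on SPTGs.

\begin{thm}\label{thm:main}
For every grid $\Gamma$ and each player $P$,
\[
  \sup_{\G}\frac{\Loss_P(\G,\Gamma)}{R(\G)}=E(\Gamma),
\]
where $\G$ ranges over the SPTGs of positive spread. More precisely:
\begin{enumerate}
\item every SPTG satisfies $\Loss_P(\G,\Gamma)\leq R\,E(\Gamma)$;
\item for all $N\geq1$ and $\eta\in(0,1)$, there is an acyclic SPTG with $R>0$
  and $O(N/\eta^2)$ locations, and a configuration $c$ with clock value $0$,
  such that every grid $\Gamma$ of size $N$ satisfies
  \[
    \Loss_{\Min}(\G,\Gamma)\geq\Val^\Gamma(c)-\Val(c)
    \geq R\,(E(\Gamma)-\eta)\geq R\,(E_N-\eta).
  \]
  This game has non-negative rates and weights, no urgent location, and a null
  final cost.
\end{enumerate}
\end{thm}

Call a strategy \emph{$N$-coarse} if it is a $\Gamma$-strategy for some grid of
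size $N$, or if it chooses fewer than $N$ positive delays in each play.

\begin{thm}\label{thm:rates}
Let $k\geq2$ and $N\geq1$.
\begin{enumerate}
\item Every SPTG with at most $k$ distinct rates satisfies
  $\Loss_P(\G,\Gamma_N)\leq(k-2)R/(4N)$, for each player $P$.
\item If $k\geq3$, there is an SPTG with at most $k$ rates and $R>0$, and a
  configuration from which every $N$-coarse strategy of \Min\ loses at least
  $\frac R{16}\min\big(\frac{k-2}N,\frac1{\sqrt N}\big)$.
\item If $k\geq3$ and $\eta\in(0,1)$ are fixed and $N$ is large enough, the
  bound in item~2 can be replaced by $(1-\eta)^2(k-2)R/(4N)$.
\end{enumerate}
\end{thm}

The worst-case loss with $k$ rates is therefore of order
$R\min((k-2)/N,1/\sqrt N)$, uniformly in $k$ and $N$. In particular, the grid
$\{0,1\}$ costs nothing with two rates, in accordance with~\cite{BGKMMT14}.

\subsubsection*{Proof strategy}
A restricted player follows an imaginary play, in which it uses an unrestricted
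strategy. The real and imaginary clocks drift apart, and a \emph{potential}
bounds what this drift may still cost. Section~\ref{sec:upper} builds two
potentials, one for each upper bound. Section~\ref{sec:lower} builds a game in
which \Min\ must keep pace with a fixed schedule while \Max\ chooses the rates.
By taking the current slope of the potential as the next rate, \Max\ makes \Min\
pay almost the whole potential.

\section{Rounding strategies in SPTGs}\label{sec:upper}

\subsection{Potentials}
Below, $\nu$ is the real clock value and $\tau$ the imaginary one.

\begin{defi}
Let $\Gamma$ be a grid and $\Lambda\subseteq[0,1]$. A \emph{potential} for
$(\Gamma,\Lambda)$ is a function $\Psi\colon[0,1]^2\to\mathbb R$ such that, for
all $\nu,\tau$:
\begin{enumerate}
\item[(P1)] $\Psi(\nu,\tau)\geq(\tau-\nu)^+$, with equality if $\tau=1$;
\item[(P2)] $\Psi(\nu+t,\tau+t)\leq\Psi(\nu,\tau)$ whenever
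  $0\leq t\leq1-\max(\nu,\tau)$;
\item[(P3)] for all $s\in\Lambda$ and $t\in[0,1-\tau]$, some
  $\nu'\in\{\nu\}\cup(\Gamma\cap[\nu,1])$ satisfies
  \[ s\,(\nu'-\nu-t)+\Psi(\nu',\tau+t)\leq\Psi(\nu,\tau). \]
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:round}
Let $\G$ be an SPTG whose normalised rates lie in $\Lambda$, and let $\Psi$ be a
potential for $(\Gamma,\Lambda)$. For every configuration $c$ and strategy
$\sigma$ of \Min, there is a $\Gamma$-strategy $\sigma'$ with the following
property. Each maximal play $\rho'$ from $c$ conforming to $\sigma'$ takes the
same transitions as some maximal play $\rho$ from $c$ conforming to $\sigma$.
If they reach a final location, then
$\Price(\rho')\leq\Price(\rho)+R\,\Psi(0,0)$.
\end{lem}
\begin{proof}
The strategy $\sigma'$ builds $\rho$ along with $\rho'$. Let $\tau$ and $\nu$ be
their respective clock values, $t_i$ and $t'_i$ their delays so far, and
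$D=\sum_is(\ell_i)(t'_i-t_i)$. We maintain the invariant
\[ D+\Psi(\nu,\tau)\leq\Psi(0,0). \]
Initially $D=0$ and $\nu=\tau$, so it holds by (P2). In an urgent location, both
plays take the transition chosen by $\sigma$ on $\rho$, or by \Max\ on $\rho'$,
and $D,\nu,\tau$ do not change. Consider now a non-urgent location $\ell$.

Suppose that $\ell$ belongs to \Min, and that $\sigma$ prescribes a delay $t$
after $\rho$. Then $\sigma'$ waits until the value $\nu'$ given by (P3) for
$s=s(\ell)$, and takes the same transition as $\sigma$. This preserves the
invariant.

Suppose that $\ell$ belongs to \Max, which waits for $t'$ in $\rho'$. We extend
$\rho$ with the same transition and the delay $t=\min(t',1-\tau)$. If $t=t'$,
the invariant is preserved by (P2). Otherwise $\tau+t=1$, the sum $D$ grows by
at most $t'-t$, and the new potential is $1-\nu-t'$ by (P1). These two
quantities add up to $\tau-\nu\leq\Psi(\nu,\tau)$, so the invariant is again
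preserved.

If a final location $\ell$ is reached, \eqref{eq:price} and (P1) give
\[
  \Price(\rho')-\Price(\rho)=R\big(D+s(\ell)(\tau-\nu)\big)
  \leq R\big(D+\Psi(\nu,\tau)\big)\leq R\,\Psi(0,0).\qedhere
\]
\end{proof}

Hence $\Loss_{\Min}(\G,\Gamma)\leq R\,\Psi(0,0)$. The two plays of the lemma
reach a final location together or not at all, so the price given to the other
plays does not matter. Applying the lemma to the dual game, with a potential for
its normalised rates, thus bounds $\Loss_{\Max}(\G,\Gamma)$ in the same way.

\subsection{A potential for arbitrary rates}
Let $h_i(\nu)$ be the length of $[\gamma_{i-1},\gamma_i]\cap[\nu,1]$, and define
\begin{equation}\label{eq:psi}
  S_\nu=\sum_{i=1}^Nh_i(\nu)\,\xi_i,\qquad
  \Psi_\Gamma(\nu,\tau)=\Ex(S_\nu+\tau-1)^+.
\end{equation}
Since $\Psi_\Gamma(0,0)=E(\Gamma)$, the next lemma proves item~1 of
Theorem~\ref{thm:main}. Probabilities serve only to define the potential, and
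the resulting strategies are deterministic.

\begin{lem}\label{lem:poisson}
$\Psi_\Gamma$ is a potential for $(\Gamma,[0,1])$.
\end{lem}
\begin{proof}
We have $S_\nu\geq0$ and $\Ex S_\nu=1-\nu$, so (P1) follows from Jensen's
inequality.

For (P2), write
$\Psi_\Gamma(\nu,\tau)=\Ex\big(\tau-\nu+\sum_ih_i(\nu)(\xi_i-1)\big)^+$. If $V$
is integrable and independent of $\xi_i$, the function
$h\mapsto\Ex(V+h(\xi_i-1))^+$ is convex, and is minimal at $h=0$ by Jensen's
inequality. It is thus non-decreasing on $[0,\infty)$. Adding $t$ to both $\nu$
and $\tau$ preserves $\tau-\nu$ and increases none of the $h_i(\nu)$, which
gives (P2).

For (P3), consider the following continuous-time Markov chain $(Z_t)$ on
$\{\nu\}\cup(\Gamma\cap[\nu,1])$, started in $\nu$. From $z<1$, it jumps to the
least grid point $z'>z$ after an exponential time of mean $z'-z$. The state $1$
is absorbing. The drift of the chain is $1$ in every state $z<1$, so
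$\Ex Z_t\leq\nu+t$. The time $S$ needed to reach $1$ is distributed as $S_\nu$.
For $t\leq1-\tau$ we have
\[ (S+\tau-1)^+=\big((S-t)^++\tau+t-1\big)^+. \]
Given $Z_t=z$, the variable $(S-t)^+$ is distributed as $S_z$, by the Markov
property. Therefore $\Ex\,\Psi_\Gamma(Z_t,\tau+t)=\Psi_\Gamma(\nu,\tau)$. As
$s\geq0$, we obtain
\[
  \Ex\big[s\,(Z_t-\nu-t)+\Psi_\Gamma(Z_t,\tau+t)\big]\leq\Psi_\Gamma(\nu,\tau),
\]
and some possible value $\nu'$ of $Z_t$ satisfies (P3).
\end{proof}

\subsection{A potential for few rates}\label{sec:hinge}
Let $\Lambda=\{0=s_0<s_1<\dots<s_{k-1}=1\}$ and $w>0$. Let $J$ be a random
variable with $\Prob(J=j)=s_j-s_{j-1}$ for $1\leq j\leq k-1$, and define
\[ y_j=w\,(j-\Ex J),\qquad\Phi(d)=\Ex(d-y_J)^+. \]
With $y_0=-\infty$ and $y_k=+\infty$, the function $\Phi$ is convex and has
slope $s_j$ between $y_j$ and $y_{j+1}$. Each of these intervals has length at
least $w$. Since $\Ex y_J=0$, we have $\Phi(d)\geq d^+$ everywhere, $\Phi(d)=0$
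for $d\leq y_1$, and $\Phi(d)=d$ for $d\geq y_{k-1}$. Finally, $J$ ranges over
an interval of length $k-2$, so its standard deviation is at most $(k-2)/2$, and
\begin{equation}\label{eq:phi0}
  \Phi(0)=\frac w2\,\Ex|J-\Ex J|\leq\frac{(k-2)\,w}4.
\end{equation}
Item~1 of Theorem~\ref{thm:rates} thus follows from the next lemma with $w=1/N$.
(The case $R=0$ is covered by Lemma~\ref{lem:poisson}.)

\begin{lem}
Suppose that all steps of $\Gamma$ are at most $w$. Let
$\Psi(\nu,\tau)=\Phi(\tau-\nu)$ if $\max(\nu,\tau)<1$, and
$\Psi(\nu,\tau)=(\tau-\nu)^+$ otherwise. Then $\Psi$ is a potential for
$(\Gamma,\Lambda)$.
\end{lem}
\begin{proof}
We always have $(\tau-\nu)^+\leq\Psi(\nu,\tau)\leq\Phi(\tau-\nu)$, which gives
(P1) and (P2). Note that $\Psi(1,\cdot)=0$. If $\max(\nu,\tau)=1$, then (P3)
holds with $\nu'=\nu$.

Otherwise, let $d=\tau-\nu$, $s=s_j$ and $g(x)=\Phi(x)-sx$. The convex function
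$g$ is minimal between $y_j$ and $y_{j+1}$. Hence
$I=\{x\mid g(x)\leq g(d)\}$ is a closed interval of length at least $w$ that
contains $d$. List the candidates $\nu'$ in increasing order. The numbers
$x=\tau+t-\nu'$ start at $d+t\geq d$ and decrease by at most $w$ at a time. If
one of them lies in $I$, then
\[ s(\nu'-\nu-t)+\Psi(\nu',\tau+t)\leq s(d-x)+\Phi(x)\leq\Phi(d). \]
If none does, they all lie to the right of $I$, since they cannot jump over it.
The candidate $\nu'=1$ then satisfies $x>d$, that is, $\nu'-\nu-t<0$. The left
side of (P3) is then at most $0\leq\Phi(d)$.
\end{proof}

\subsection{An algorithm to approximate the value}
An SPTG whose non-final locations are all urgent is an untimed game. The
procedure \texttt{solveInstant}~\cite[Algorithm~1]{BGHLM22} computes its values
at a given clock value, by a value iteration that uses polynomial space.

\begin{cor}
Let $\G$ be an SPTG with at most $k$ rates, $k\geq2$, and let $\varepsilon>0$ be
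rational. Let $N$ be the least positive integer that is at least
$\min\big(\frac{R^2}{6\varepsilon^2},\frac{(k-2)R}{4\varepsilon}\big)$. The
values $\Val(\ell,0)$ can be computed within $\varepsilon$ by $N+1$ calls to
\texttt{solveInstant}. This takes polynomial space, even when the weights and
$\varepsilon$ are written in binary.
\end{cor}
\begin{proof}
A first call gives the values at $\nu=1$. Infinite values do not depend on the
clock, and the corresponding locations can be removed without changing the other
values~\cite[Section~5]{BGHLM22}. By~\eqref{eq:digit}, Lemma~\ref{lem:EN} and
the two upper bounds, it remains to compute $\Val^{\Gamma_N}$.

In the finite game, a delay can be split into steps of length $1/N$, since the
same player keeps control throughout. The values at $i/N$ are thus those of the
untimed game in which each non-urgent, non-final location $\ell$ has an
additional exit of cost $\wt(\ell)/N+\Val^{\Gamma_N}(\ell,(i+1)/N)$. We compute
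them for $i=N-1,\dots,0$, keeping only the last vector. All its entries are
multiples of $1/(NQ)$, where $Q$ is a common denominator of the coefficients of
the final costs. A finite value of an untimed game differs from one of its final
costs by at most the number of locations times the largest absolute transition
weight~\cite[Section~4.1]{BGHLM22}. Over $N+1$ calls the entries thus stay
exponentially bounded, so they have polynomially many bits.
\end{proof}

\section{Optimality of the bounds}\label{sec:lower}

\subsection{The $\mathcal T_{\Lambda,m}$ construction}
Let $m\geq1$, and let $\Lambda\subseteq[0,1]$ be a finite set of rationals
containing $0$ and $1$. The SPTG $\mathcal T_{\Lambda,m}$ has no urgent
location, and consists of:
\begin{itemize}
\item locations $a_0,\dots,a_{m-1}$ of \Max\ with rate $0$, and $a_m$ of \Max\
  with rate $1$;
\item for $0\leq i<m$ and $s\in\Lambda$, a location $b_{i,s}$ of \Min\ with rate
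  $s$, and transitions
  \[ a_i\xrightarrow{\ (1-s)/m\ }b_{i,s}\xrightarrow{\ 0\ }a_{i+1}; \]
\item a transition of weight $0$ from $a_m$ to a final location with null cost.
\end{itemize}
Its set of rates is $\Lambda$, so $R=1$. Multiplying all rates and weights by a
common denominator makes them integers, and scales prices and spread alike. We
may therefore reason with the rational ones.

\begin{lem}
In $\mathcal T_{\Lambda,m}$, we have $\Val(a_0,0)=1$.
\end{lem}
\begin{proof}
Let \Min\ wait in $b_{i,s}$ until the clock is at least $(i+1)/m$. The clock is
then at least $i/m$ on entering $a_i$, so each stage costs at most
$(1-s)/m+s/m=1/m$, and no time is left in $a_m$. Conversely, \Max\ secures $1$
by always choosing $s=1$ at once, and waiting in $a_m$ until the clock is $1$.
\end{proof}

Call a strategy of \Max\ \emph{prompt} if it never waits in $a_0,\dots,a_{m-1}$
and waits until $1$ in $a_m$. It is a $\Gamma$-strategy for every grid. In a
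play from $(a_0,0)$ conforming to such a strategy, let $\nu_i$ be the clock
value on entering $a_i$, let $r_i\in\Lambda$ be the rate chosen there, and let
$t_i=\nu_{i+1}-\nu_i$. The price exceeds the value by
\begin{equation}\label{eq:excess}
  \Delta=\sum_{i=0}^{m-1}r_i\Big(t_i-\frac1m\Big)+(1-\nu_m).
\end{equation}

\subsection{The lower bound for arbitrary rates}

\begin{prop}\label{prop:lower}
Let $\Lambda=\{0,1/q,2/q,\dots,1\}$, and let $\Gamma$ be a grid of size $N$. In
$\mathcal T_{\Lambda,m}$, \Max\ has a prompt strategy that ensures
$\Delta\geq E(\Gamma)-N/m-1/q$ against every $\Gamma$-strategy of \Min.
\end{prop}
\begin{proof}
Write $\Psi=\Psi_\Gamma$ and $F_j(\tau)=\Prob(S_{\gamma_j}+\tau-1>0)$. The
quantity $F_j(\tau)$ is non-increasing in $j$ and non-decreasing in $\tau$, and
$F_N=0$ on $[0,1]$. We first show that it controls the variations of $\Psi$ in
both arguments. By~\eqref{eq:psi}, for $\tau\leq\tau'$,
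\begin{equation}\label{eq:dtau}
  \Psi(\gamma_j,\tau')-\Psi(\gamma_j,\tau)\geq(\tau'-\tau)\,F_j(\tau).
\end{equation}
Next, for $h>0$ and $y\in\mathbb R$, we have
$\Ex(h\xi_1+y)^+-y^+=h\,\Prob(h\xi_1+y>0)$. Indeed, both sides equal $h$ if
$y\geq0$, and $he^{y/h}$ otherwise. Since
$S_{\gamma_j}=h_{j+1}\xi_{j+1}+S_{\gamma_{j+1}}$, conditioning on
$S_{\gamma_{j+1}}$ yields
$\Psi(\gamma_j,\tau)-\Psi(\gamma_{j+1},\tau)=h_{j+1}F_j(\tau)$. By monotonicity
in $j$, for all $j'\geq j$,
\begin{equation}\label{eq:dnu}
  \Psi(\gamma_j,\tau)-\Psi(\gamma_{j'},\tau)\leq(\gamma_{j'}-\gamma_j)\,F_j(\tau).
\end{equation}

Let $\tau_i=i/m$. Against a $\Gamma$-strategy, every $\nu_i$ lies in $\Gamma$.
When $\nu_i=\gamma_j$, \Max\ chooses the least $r_i\in\Lambda$ such that
$r_i\geq F_j(\tau_{i+1})$. Whatever \Min\ answers, \eqref{eq:dnu}
and~\eqref{eq:dtau} give
\[
  r_it_i+\Psi(\nu_{i+1},\tau_{i+1})\geq\Psi(\nu_i,\tau_{i+1})
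  \geq\Psi(\nu_i,\tau_i)+\frac{F_j(\tau_i)}m.
\]
As $r_i\leq F_j(\tau_{i+1})+1/q$, it follows that
\[
  r_i\Big(t_i-\frac1m\Big)+\Psi(\nu_{i+1},\tau_{i+1})-\Psi(\nu_i,\tau_i)
  \geq-\frac{F_j(\tau_{i+1})-F_j(\tau_i)}m-\frac1{qm}.
\]
We sum these inequalities over $i$. Since $\Psi(\nu_m,1)=1-\nu_m$ and
$\Psi(0,0)=E(\Gamma)$, the left sides add up to $\Delta-E(\Gamma)$. For each
$j<N$, the increments $F_j(\tau_{i+1})-F_j(\tau_i)$ over the stages with
$\nu_i=\gamma_j$ add up to at most $1$. They vanish for $j=N$. The right sides
thus add up to at least $-N/m-1/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~1 was proved in Section~\ref{sec:upper}. For item~2, take
$m=\lceil2N/\eta\rceil$, $q=\lceil2/\eta\rceil$ and $c=(a_0,0)$. The game has
$m(q+2)+2$ locations and does not depend on $\Gamma$. The three inequalities
follow from~\eqref{eq:digit}, Proposition~\ref{prop:lower} and
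Lemma~\ref{lem:EN}, respectively. Letting $\eta$ tend to $0$ gives the supremum
for \Min. All maximal plays of $\mathcal T_{\Lambda,m}$ reach the final
location, so the dual games give the supremum for \Max.
\end{proof}

\subsection{The lower bound for few rates}

\begin{prop}\label{prop:few}
Let $\Lambda$, $w$ and $\Phi$ be as in Section~\ref{sec:hinge}, with $k\geq3$
and $\Lambda$ rational, and let $\delta=\min_j(s_j-s_{j-1})$. In
$\mathcal T_{\Lambda,m}$, \Max\ has a prompt strategy under which every maximal
play from $(a_0,0)$ with at most $N$ positive delays satisfies
\[ \Delta\geq\min\big(\Phi(0),\ \delta\,(1-Nw-N/m)\big). \]
\end{prop}
\begin{proof}
Let $d_i=i/m-\nu_i$ be the lag of \Min\ behind its schedule. Then $d_0=0$, the
last delay is $t_m=d_m\geq0$, and~\eqref{eq:excess} reads
$\Delta=\sum_{i<m}r_i(d_i-d_{i+1})+d_m$.

As long as $y_1<d_i<y_{k-1}$, \Max\ chooses $r_i=s_j$, where $1\leq j\leq k-2$
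and $d_i\in[y_j,y_{j+1}]$. The first time that $d_i\leq y_1$ (respectively,
$d_i\geq y_{k-1}$), it switches to the rate $0$ (respectively, $1$) for good.

Let $1\leq j\leq k-2$ and $d\in[y_j,y_{j+1}]$. The convex function $\Phi$ has
slope $s_j$ on this interval, and slope at most $s_j-\delta$ to the left of
$y_j\geq d-w$. Hence, for all $d'$,
\begin{equation}\label{eq:breg}
  s_j(d-d')\geq\Phi(d)-\Phi(d')+\delta\,(d-d'-w)^+.
\end{equation}

Suppose first that the lag leaves $(y_1,y_{k-1})$, for the first time at index
$l\leq m$. By~\eqref{eq:breg}, the terms of $\Delta$ with $i<l$ add up to at
least $\Phi(0)-\Phi(d_l)$. If $d_l\leq y_1$, the rest of $\Delta$ equals
$d_m\geq0=\Phi(d_l)$. If $d_l\geq y_{k-1}$, it equals $d_l=\Phi(d_l)$. In both
cases $\Delta\geq\Phi(0)$.

Otherwise, \eqref{eq:breg} applies at every stage. Applied to $d=d_m$ and
$d'=0$, it also gives $d_m\geq\Phi(d_m)-\Phi(0)+\delta(t_m-w)^+$. The values of
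$\Phi$ cancel in the sum, and $d_i-d_{i+1}=t_i-1/m$, so
\[ \Delta\geq\delta\sum_{i=0}^m(t_i-1/m-w)^+. \]
The delays $t_0,\dots,t_m$ add up to $1$ and at most $N$ of them are positive.
Thus $\Delta\geq\delta(1-Nw-N/m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Item~1 was proved in Section~\ref{sec:upper}. An $N$-coarse strategy of \Min\
and a prompt strategy of \Max\ produce at most $N$ positive delays, so
Proposition~\ref{prop:few} applies.

For item~2, let $k'=2+\min(k-2,\lceil\sqrt N\rceil)$. Take $k'$ equally spaced
rates, $w=1/(2N)$ and $m=4N$. The variable $J$ is uniform on $K=k'-1$
consecutive integers. Hence $\Ex|J-\Ex J|$ equals $K/4$ if $K$ is even and
$(K^2-1)/(4K)$ if $K$ is odd, and is at least $(k'-2)/4$ in both cases.
By~\eqref{eq:phi0}, and since $k'-1\leq3\sqrt N$,
\[
  \Delta\geq\min\Big(\frac{k'-2}{16N},\frac1{4(k'-1)}\Big)
  \geq\frac1{16}\min\Big(\frac{k-2}N,\frac1{\sqrt N}\Big).
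\]

For item~3, fix $k$ rational rates such that $s_1$ and $1-s_{k-2}$ are at least
$(1-\eta)/2$. Both extreme values of $J$ then have probability at least
$(1-\eta)/2$, so $\Ex|J-\Ex J|\geq(1-\eta)(k-2)/2$. With $w=(1-\eta)/N$ and
$m=\lceil2N/\eta\rceil$, we get
$\Delta\geq\min\big((1-\eta)^2(k-2)/(4N),\ \delta\eta/2\big)$. The second term
does not depend on $N$, so the minimum is the first one for large $N$.
\end{proof}

\subsection{Finite positional strategies cannot be rounded}
The optimal strategies of~\cite{BGHLM22} have a special shape. A \emph{finite
positional} (FP) strategy splits $[0,1]$, for each location, into finitely many
points and open intervals. On each open interval it takes a fixed transition,
either at once or after waiting until the right endpoint. At a point it moves at
once or waits until the next point. A \emph{switching} strategy follows one
FP-strategy for a fixed number of transitions, and then another. We say that
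such a strategy is \emph{based on} $\Gamma$ if all its points, over all
locations, lie in $\Gamma$.

These are particular $\Gamma$-strategies. For them, no size of grid that depends
only on $R/\varepsilon$ is sufficient, even for $\varepsilon=R/2$.

\begin{prop}
For every $m\geq2$, there is an acyclic SPTG with $O(m)$ locations and rates $0$
and $m$, and a configuration from which every FP or switching strategy of \Min\
based on a grid of size $N$ loses at least $m-N$.
\end{prop}
\begin{proof}
For $0\leq i<m$, \Max\ owns a location $\mathsf{hi}_i$ of rate $m$ and a
location $\mathsf{lo}_i$ of rate $0$. Both lead to $a_{i+1}$, with weights $-1$
and $0$ respectively. For $1\leq i<m$, the location $a_i$ is urgent, belongs to
\Min, and leads to $\mathsf{hi}_i$ and $\mathsf{lo}_i$. The location $a_m$ is
final, with null cost. Finally, \Max\ owns a chain
$e_0\to e_1\to\dots\to e_{2m-2}$ of urgent locations, with transitions
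$e_0\to\mathsf{hi}_0$ and $e_{2i}\to\mathsf{lo}_i$. Unspecified weights are $0$.

The value of $(e_0,0)$ is $0$. Indeed, \Max\ secures $0$ through
$\mathsf{lo}_{m-1}$. \Min\ pays at most $0$ by always repeating the type,
$\mathsf{hi}$ or $\mathsf{lo}$, that \Max\ chose first.

Every path from $e_0$ to $a_i$ has $2i$ transitions. Hence, under an FP or
switching strategy based on $\Gamma$, the choice in $a_i$ is constant on each
interval $(\gamma_{j-1},\gamma_j)$. Let $\eta>0$ be less than half the smallest
step. We define indices $j_i$ and clock values $\nu_i$ backwards, from $j_m=N$
and $\nu_m=1$. Given $j=j_{i+1}\geq1$, consider the choice made in $a_i$ on
$(\gamma_{j-1},\gamma_j)$:
\begin{itemize}
\item if it is $\mathsf{hi}_i$, let $j_i=j-1$ and $\nu_i=\gamma_{j-1}+\eta$;
\item if it is $\mathsf{lo}_i$, let $j_i=j$ and $\nu_i=\gamma_j-\eta$.
\end{itemize}
We stop at the first index $l$ such that $j_l=0$ or $l=1$. Note that
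$\nu_i\leq\gamma_j-\eta\leq\nu_{i+1}$ at each step.

If $j_l=0$, \Max\ reaches $(a_l,\nu_l)$ through $\mathsf{lo}_{l-1}$, where it
waits for $\nu_l=\eta$. Otherwise $l=1$, and it does so through $\mathsf{hi}_0$.
It then waits so as to enter each subsequent $a_i$ at time $\nu_i$. This play
lasts one time unit, and spends at most $2\eta$ in each $\mathsf{lo}$ location.
It visits $N-j_l$ locations $\mathsf{hi}_i$ with $i\geq l$, and visits
$\mathsf{hi}_0$ only if $j_l\geq1$. Its price is thus at least
$m(1-2m\eta)-N$, and we let $\eta$ tend to $0$.
\end{proof}

\section{Towards PTGs with resets}

Rounding still works when the number of resets is bounded.

\begin{prop}\label{prop:resets}
Let $\G$ be a guard-free PTG, and let $R_0$ be the spread of its rates together
with $0$. Let $\sigma$ be a strategy of \Min\ whose plays from $c$ contain at
most $K$ resets. For every grid $\Gamma$, some $\Gamma$-strategy $\sigma'$
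satisfies $\Price(c,\sigma')\leq\Price(c,\sigma)+(K+1)R_0\,E(\Gamma)$.
\end{prop}
\begin{proof}
Use the construction of Lemma~\ref{lem:round} with $\Psi_\Gamma$, and restart it
after each reset, when both clocks are $0$. A segment ending with a reset is
priced like a play of an SPTG ending in a final location of null cost, whose
rate is $0$. Each of the at most $K+1$ segments thus adds at most
$R_0E(\Gamma)$.
\end{proof}

With non-negative weights, limiting plays to $|L|$ resets does not change the
value~\cite{BLMR06}. A uniform grid of size $O(1+(|L|R_0/\varepsilon)^2)$ is
then enough for \Min\ to play $\varepsilon$-optimally in a guard-free PTG. With
negative weights, no pseudo-polynomial size suffices.

A strategy \emph{has $\mu$ memory states} if its move depends only on the
current configuration and on one of $\mu$ states, which is updated after each
move as a function of that move.

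\begin{thm}\label{thm:double}
Let $n\geq1$ and $p=3^{1-2^n}$. There is a guard-free PTG with $2n+11$
locations, rates and weights of absolute value at most $2^{n+3}$, and a
configuration of value $0$ from which:
\begin{enumerate}
\item \Min\ has an optimal strategy;
\item every strategy of \Min\ with price less than $1$ chooses, in some play, a
  delay in $(0,p)$ at clock value $0$; in particular, every $\Gamma_N$-strategy
  of \Min\ with $N\leq1/p$ loses at least $1$;
\item every $1/2$-optimal strategy of \Min\ has a play with at least $1/p$
  resets, and needs at least $1/p$ memory states.
\end{enumerate}
\end{thm}

Before proving the theorem, we build an SPTG $\mathcal O_n$ whose value lies at
distance $p$ from an integer. Let $K=2^n$ and $M=4K$. The game has a final
location $\ell_f$ with null cost and the following other locations, where
$1\leq j\leq n$. The locations $P_j$ and $Q_j$ are a symmetric version of the
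folding construction of~\cite{FIS20}, and produce a triangular wave. The cycle
through $X,A,Z,B$ follows this wave at half its slope.

\begin{center}
\begin{tabular}{lllll}
location & owner & rate & successors & weight of the transitions\\\hline
$P_0$ & \Max & $2M$ & $\ell_f$ & $-M$\\
$Q_0$ & \Min & $-2M$ & $\ell_f$ & $M$\\
$P_j$ & \Max & urgent & $P_{j-1},Q_{j-1}$ & $-M/2^j$\\
$Q_j$ & \Min & urgent & $P_{j-1},Q_{j-1}$ & $M/2^j$\\
$X$ & \Min & $M$ & $A$ & $0$\\
$A$ & \Max & urgent & $Q_n,Z$ & $0$\\
$Z$ & \Max & $-M$ & $B$ & $0$\\
$B$ & \Min & urgent & $Q_n,X$ & $0$
\end{tabular}
\end{center}

\begin{lem}\label{lem:osc}
In $\mathcal O_n$, we have $\Val(X,0)=-1-p$, and both players have optimal
strategies from $(X,0)$. For each $1\leq i<2^n$, the function $\Val(X,\cdot)$
has a cutpoint (a change of slope) whose denominator is a multiple of $3^i$.
\end{lem}
\begin{proof}
We use the variable $u=M(1-\nu)$. Waiting decreases $u$, and a location of rate
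$Mr$ costs $r$ per unit of decrease. The values of $P_0$ and $Q_0$ are
$f_0(u)=2u-M$ and $-f_0(u)$. Those of $P_j$ and $Q_j$ are then
$f_j=|f_{j-1}|-M/2^j$ and $-f_j$, and both players attain all these values. By
induction, $f_j(u)=M/2^j-2\,\dist(u,2^{1-j}M\mathbb Z)$ for $j\geq1$. The value
of $Q_n$ is therefore $C(u)=2\,\dist(u,8\mathbb Z)-4$, that is,
\[ C(u)=(-1)^i\big(2(u-4i)-4\big)\qquad\text{for }u\in[4i,4i+4]. \]
We use this formula to define $C$ on all of $[0,\infty)$.

Let $\theta=-1/3$ and $u_i=4i+1-\theta^i$. Then $u_0=0$, we have $4i<u_i<4i+4$
for $i\geq1$, and $C(u_i)=-2(-1)^i(1+\theta^i)$. Consequently,
\[
  u_{i+1}-u_i=4+\tfrac43\theta^i,\qquad
  C(u_{i+1})-C(u_i)=(-1)^i\big(4+\tfrac43\theta^i\big).
\]
Let $Y$ be the linear interpolation of $C$ at the points $u_i$. It has slope
$(-1)^i$ on $[u_i,u_{i+1}]$. On this interval, $C-Y$ vanishes at both ends,
starts with slope $(-1)^i$, and changes slope once. It thus has the sign
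$(-1)^i$ in the interior.

Define $V(X,u)=V(Z,u)=Y(u)$, $V(A,u)=\max(C(u),Y(u))$,
$V(B,u)=\min(C(u),Y(u))$ and $V(Q_n,u)=C(u)$. Call \emph{balance} the cost paid
so far plus $V$ of the current configuration. Since $Y$ is $1$-Lipschitz, no
move of \Min\ from $X$ or $B$ decreases the balance, and no move of \Max\ from
$Z$ or $A$ increases it. The following moves leave it unchanged.
\begin{itemize}
\item In $X$, \Min\ moves at once if $C(u)\leq Y(u)$. Otherwise
  $u\in(u_i,u_{i+1})$ with $i$ even, and it waits until $u_i$. In $B$, it goes
  to $Q_n$ if $C(u)\leq Y(u)$, and to $X$ otherwise.
\item In $Z$, \Max\ moves at once if $C(u)\geq Y(u)$. Otherwise
  $u\in(u_i,u_{i+1})$ with $i$ odd, and it waits until $u_i$. In $A$, it goes to
  $Q_n$ if $C(u)\geq Y(u)$, and to $Z$ otherwise.
\end{itemize}
This strategy of \Min\ forces the play to reach $Q_n$. Indeed, at each return to
$X$ we have $C(u)>Y(u)$, so $u$ strictly decreases to one of the finitely many
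$u_i\leq M$. Followed by optimal play from $Q_n$, the two strategies thus
guarantee prices at most and at least $Y(u)$ from $X$, respectively. Hence the
value of $X$ is $Y$.

Its cutpoints are the clock values $1-u_i/M$ for $1\leq i<K$, whose denominators
are multiples of $3^i$. Finally, $u_{K-1}<M<u_K$ and $K$ is even, so
\[
  Y(M)=C(u_K)+(u_K-M)=-2(1+\theta^K)+1-\theta^K=-1-3^{1-K}.\qedhere
\]
\end{proof}

The growth of denominators considered in~\cite[Section~5.4]{BGHLM22} therefore
does occur. An algorithm that writes down exact values or cutpoints as binary
fractions cannot run in polynomial space.

\begin{proof}[Proof of Theorem~\ref{thm:double}]
We add four locations to $\mathcal O_n$:
\begin{itemize}
\item $a$ belongs to \Min\ and has rate $0$; it leads to $\ell_f$ with weight
  $1$, and to $b$ with weight $0$;
\item $b$ belongs to \Max\ and is urgent; it leads to $\ell_f$, $c_1$ and $c_2$
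  with weight $0$;
\item $c_1$ belongs to \Max\ and has rate $1$; it leads to $a$ with weight $-1$
  and a reset;
\item $c_2$ belongs to \Min\ and has rate $-1$; it leads to $X$ with weight $2$
  and a reset.
\end{itemize}
We also redirect the transitions leaving $P_0$ and $Q_0$ to $a$, with a reset. A
\emph{round} is a part of a play between two consecutive visits to $(a,0)$.

Suppose that \Min\ starts a round by waiting for $t$ in $a$. Through $c_1$, the
round costs at most $(1-t)-1=-t$, with equality if \Max\ waits until the clock
is $1$. Through $c_2$, \Min\ can complete the round at cost at most
$-(1-t)+2+(-1-p)=t-p$, by Lemma~\ref{lem:osc}. By the same lemma, \Max\ can
ensure that such a round, if completed, costs at least $t-p$.

Let \Min\ play $\lceil2/p\rceil$ rounds in this way with $t=p/2$, and then go
from $a$ to $\ell_f$. Each round costs at most $-p/2$. The price is thus at most
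$0$, whether or not \Max\ ends the play earlier from $b$. Conversely, \Max\
secures $0$ by going from $b$ to $\ell_f$. So $\Val(a,0)=0$, and item~1 holds.

Now let \Max\ never go from $b$ to $\ell_f$. Let it choose $c_1$ if $t\leq p/2$
and $c_2$ otherwise, and then play as above. Every completed round costs at
least $\max(-t,t-p)$. This is always at least $-p/2$, and is non-negative unless
$0<t<p$. Moreover, a play of finite price must end with the transition of weight
$1$. A price less than $1$ therefore requires a delay in $(0,p)$ from $(a,0)$,
which proves item~2.

A price at most $1/2$ requires at least $1/p$ rounds, each containing a reset.
Suppose that two visits of such a play to $(a,0)$ occur with the same memory
state. Repeating the part between them forever gives an infinite play conforming
to the strategy, whose price is then $+\infty$. The memory states at these
visits are thus distinct, which proves item~3.
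\end{proof}

\section{Conclusion}

We have determined the worst-case cost of restricting the delays of a player to
a grid in simple priced timed games. For the best grid with $N$ steps, it is
exactly $N^Ne^{-N}/N!$ times the spread of the rates. Acyclic games with
non-negative weights already approach this bound for \Min, so cycles and
negative weights do not make it worse. Negative weights do matter in the
presence of resets, where the required precision and memory can be doubly
exponential in the number of locations. We have not proved a matching upper
bound in that case. It also remains to find the exact worst-case loss when both
the number of rates and the size of the grid are fixed, which
Theorems~\ref{thm:main} and~\ref{thm:rates} give up to a constant factor.

\end{document}
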